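# A Short Convergence Proof for a Randomized Block-Coordinate Adaptive Algorithm

Claude

*Autonomous unpublished manuscript*

**Keywords:** adaptive algorithm, nonconvex optimization, randomized block-coordinate, potential function

**Abstract.** Zhou et al. introduced RAda, an adaptive momentum method that evaluates a random block of the gradient at each iteration. Their main theorem bounds its stationarity error by $O\big((f(\mathbf x_1)-f^*)/(p\eta T)+\sigma^2\big)$. We prove this bound by telescoping a single potential, after restoring a factor $1/T$ missing from the printed statement. The proof treats their masked-gradient formulation under their parameter conditions, for every momentum parameter $\beta_1<1$ and every sampling probability $p$. We also settle two other readings of the algorithm, one of which requires a smaller learning rate.

## 1. Introduction

Deep models are commonly trained by adaptive momentum methods such as Adam [2] and Yogi [3]. In high dimension, it is attractive to combine them with random selection of coordinates [4]. The algorithm RAda of Zhou et al. [1] is such a combination.

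The main result of [1], its Theorem 1, assumes that

$$1-\beta_2\le\frac{\sigma^2}{16G^2},\qquad \eta\le\frac{\sqrt{\epsilon\beta_2}}{2L}, \tag{1}$$

and its conclusion, in the notation of Sections 3 and 4, is

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\mathbf x_t)\|^2=O\left(\frac{f(\mathbf x_1)-f^*}{p\eta T}+\sigma^2\right). \tag{2}$$

The factor $1/T$ on the left is omitted in [1], but it appears when the explicit estimate [1, (20)] is divided by $T$. It is necessary: without it, the left side is at least $\|\nabla f(\mathbf x_1)\|^2$, while for a noise-free loss the right side can be made arbitrarily small.

Momentum is the main difficulty. The argument in [1] uses four lemmas, the last of which asserts that $\mathbb E\,m_{t,i}^2\le(\partial_if(\mathbf x_t))^2+\sigma_i^2/b$. This is not valid in general when $\beta_1>0$, since a noise-free run can reach a critical point with nonzero momentum. We avoid comparing the momentum with the gradient altogether. Instead, we place their inner product in a potential, with a coefficient that makes it cancel exactly.

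Our contributions are as follows.

- We prove (2) under (1), using only smoothness, elementary bounds on the iterates, and the expansion of one square.
- We obtain explicit constants. When $\beta_2$ is close enough to $1$, they give the rate $O(1/T+1/b)$ and the complexity $O(1/\delta^2)$.
- We determine how the result depends on the treatment of unselected coordinates, which [1] describes in three different ways.

Section 2 reviews earlier work, and Sections 3 and 4 give the setting and the algorithm. Section 5, with the short Appendices A and B, contains the whole proof. Section 6 treats the other update rules, and Section 7 concludes.

## 2. Related Work

Several short analyses of nonconvex adaptive methods are known. Zaheer et al. [3] proved the rate $O(1/T+1/b)$ for Yogi with $\beta_1=0$ and no coordinate sampling. Défossez et al. [5] treated Adam and AdaGrad, whose second-moment recursions differ from that of RAda. Barakat and Bianchi [6] handled momentum through the energy $f+\langle\mathbf a,\mathbf m^2\rangle/(2(1-\beta_1))$, where $\mathbf a$ is the vector of effective step sizes. Their error floor is proportional to the variance of the gradient estimator, which under coordinate sampling does not vanish with $\sigma$.

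Coordinate sampling is allowed in the concise analysis of Guo et al. [7], who couple a descent inequality with a recursion for the error of the momentum as a gradient estimator. For small $p$, their argument needs $1-\beta_1=O(p)$ and a learning rate proportional to $1-\beta_1$, and (1) provides neither. Tadipatri and Vidyasagar [8] studied the heavy-ball method with random masks and nonadaptive step sizes. Seraghiti [9] analyzed a block version of AdaGrad.

We know of no earlier complete proof of (2) under (1). Our argument is closest to [6], from which we take the weighted kinetic energy. A gradient–momentum cross term appears in the potential of Gadat, Panloup and Saadane [10]. Evaluating $f$ at an extrapolated point is a standard heavy-ball device [11], and replacing the current step size by the previous one follows [3]. What we add is a choice of coefficients for which the coordinate sampling is absorbed exactly.

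## 3. Preliminaries

### 3.1. Notations

Vectors are bold, and $x_{t,i}$ is coordinate $i$ of $\mathbf x_t\in\mathbb R^d$. Products, quotients, squares, roots and signs of vectors act coordinatewise. The norm $\|\cdot\|$ and the inner product $\langle\cdot,\cdot\rangle$ are Euclidean. We write $\mathbb E_t$ for the expectation conditioned on everything drawn before iteration $t$.

### 3.2. Problem Setup

The objective is $f(\mathbf x)=\mathbb E_\xi[\ell(\mathbf x,\xi)]$, which may be nonconvex and has a finite infimum $f^*$. Put $F=f-f^*\ge0$.

### 3.3. Assumptions and Definitions

We use the three assumptions of [1].

**Assumption 1.** *For every $\xi$, the gradient $\nabla\ell(\cdot,\xi)$ is $L$-Lipschitz.*

**Assumption 2.** *For all $\mathbf x$, $\xi$ and $i$, we have $|\partial_i\ell(\mathbf x,\xi)|\le G$.*

**Assumption 3.** *For all $\mathbf x$, we have $\mathbb E_\xi\|\nabla\ell(\mathbf x,\xi)-\nabla f(\mathbf x)\|^2\le\sigma^2$.*

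It follows that $\nabla f=\mathbb E_\xi\nabla\ell$ is $L$-Lipschitz and that $|\partial_if|\le G$.

**Definition 1.** *A random point $\mathbf x$ is $\delta$-accurate if $\mathbb E\|\nabla f(\mathbf x)\|^2\le\delta$. The stochastic first-order (SFO) complexity is the number of sample gradients used to produce such a point.*

## 4. The RAda Algorithm

Fix $\eta,\epsilon>0$, $\beta_1\in[0,1)$, $\beta_2\in[0,1]$ and $p\in(0,1]$, and write $\alpha=1-\beta_1$.

At iteration $t$, let $\hat{\mathbf g}_t$ be the average of $\nabla\ell(\mathbf x_t,\xi)$ over $b$ fresh independent samples. Let $\mathbf q_t\in\{0,1\}^d$ be a mask, independent of these samples and of the past, with $\Pr(q_{t,i}=1)=p$ for every $i$. Its coordinates may be dependent, so this covers both Bernoulli masks and the uniform choice of one coordinate.

With the masked gradient of [1, (3)], RAda starts from $\mathbf x_1$ and $\mathbf m_0=\mathbf v_0=\mathbf 0$ and iterates

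$$
\begin{aligned}
\mathbf m_t&=\beta_1\mathbf m_{t-1}+\alpha\,\mathbf q_t\hat{\mathbf g}_t,\\
\mathbf v_t&=\mathbf v_{t-1}-(1-\beta_2)\operatorname{sign}(\mathbf v_{t-1}-\mathbf m_t^2)\,\mathbf m_t^2,\\
\mathbf x_{t+1}&=\mathbf x_t-\mathbf a_t\mathbf m_t,\qquad\text{where }\mathbf a_t=\eta/\sqrt{\mathbf v_t+\epsilon}.
\end{aligned}\tag{3}
$$

We denote the gradient, the step and the kinetic energy by

$$\mathbf u_t=\nabla f(\mathbf x_t),\qquad \mathbf s_t=\mathbf a_t\mathbf m_t,\qquad K_t=\langle\mathbf a_t,\mathbf m_t^2\rangle .$$

By Assumption 3, the conditional variances $\boldsymbol\sigma_t^2=\mathbb E_t(\hat{\mathbf g}_t-\mathbf u_t)^2$ satisfy $\sum_i\sigma_{t,i}^2\le\sigma^2/b$.

## 5. Convergence Analysis

We need two elementary facts, proved in Appendices A and B. Let $H=\sqrt{2G^2+\epsilon}$.

**Lemma 1.** *For all $\mathbf x$ and $\mathbf s$, we have $F(\mathbf x-\mathbf s)\le F(\mathbf x)-\langle\nabla f(\mathbf x),\mathbf s\rangle+\frac L2\|\mathbf s\|^2$.*

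**Lemma 2.** *Every coordinate of the iterates satisfies*

*(a) $|m_{t,i}|\le G$ and $\eta/H\le a_{t,i}\le\eta/\sqrt\epsilon$;*

*(b) $|a_{t,i}-a_{t-1,i}|\le\frac{1-\beta_2}{2\epsilon}\,a_{t,i}m_{t,i}^2$;*

*(c) $\mathbb E\,m_{t,i}^2\le pG^2$.*

**Theorem 1.** *Let Assumptions 1–3 hold, let $\eta\le\sqrt\epsilon/(2L)$, and put $\rho=\max\big\{0,\frac{3(1-\beta_2)G^2}{4\alpha\epsilon}-\frac14\big\}$. Then for every $T\ge1$,*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\mathbf x_t)\|^2\le\frac{2H}{\alpha}\cdot\frac{f(\mathbf x_1)-f^*}{p\eta T}+\frac H{\sqrt\epsilon}\left(\frac{\sigma^2}b+\frac{2dG^2\rho}{\alpha}\right). \tag{4}$$

*In particular, (1) implies the condition on $\eta$ and gives $\rho\le3\sigma^2/(64\alpha\epsilon)$. Hence (2) holds under (1), with a constant depending only on $d$, $G$, $\epsilon$ and $\beta_1$.*

**Proof.** By Lemma 2(a) and the condition on $\eta$, we have $L\|\mathbf s_t\|^2\le K_t/2$. Define

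$$\Phi_t=(1-\theta)F(\mathbf x_t)-\theta\langle\mathbf u_t,\mathbf s_{t-1}\rangle+cK_{t-1},\qquad \theta=\beta_1(1-p),\quad c=\frac{\beta_1^2}{2\alpha}.$$

Then $\Phi_1\le F(\mathbf x_1)$. The potential is nonnegative, because Lemma 1 and $\theta\le\beta_1$ give

$$0\le(1-\theta)F\Big(\mathbf x_t-\frac{\theta\,\mathbf s_{t-1}}{1-\theta}\Big)\le(1-\theta)F(\mathbf x_t)-\theta\langle\mathbf u_t,\mathbf s_{t-1}\rangle+\frac{\theta^2L\|\mathbf s_{t-1}\|^2}{2(1-\theta)}\le\Phi_t. \tag{5}$$

To bound $\Phi_{t+1}$, apply Lemma 1 to its first term and $\|\mathbf u_{t+1}-\mathbf u_t\|\le L\|\mathbf s_t\|$ to its second. Writing $\mathbf w_t=\mathbf m_t^2/(2\alpha)-\mathbf u_t\mathbf m_t$, we obtain

$$
\begin{aligned}
\Phi_{t+1}&\le(1-\theta)F(\mathbf x_t)-\langle\mathbf u_t,\mathbf s_t\rangle+\tfrac{1+\theta}2L\|\mathbf s_t\|^2+cK_t\\
&\le(1-\theta)F(\mathbf x_t)+\langle\mathbf a_t,\mathbf w_t\rangle-\tfrac14K_t\\
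&\le(1-\theta)F(\mathbf x_t)+\langle\mathbf a_{t-1},\mathbf w_t\rangle+\rho K_t .
\end{aligned}\tag{6}
$$

The second line uses $\frac{1+\beta_1}4+c=\frac1{2\alpha}-\frac{1+\beta_1}4$. The third uses Lemma 2(b) and $|w_{t,i}|\le3G^2/(2\alpha)$.

Now expand the square in $\mathbf w_t$ using (3):

$$
\begin{aligned}
\mathbb E_t\mathbf w_t&=c\,\mathbf m_{t-1}^2+\beta_1p\,\mathbf u_t\mathbf m_{t-1}+\tfrac{\alpha p}2(\mathbf u_t^2+\boldsymbol\sigma_t^2)-\mathbf u_t(\beta_1\mathbf m_{t-1}+\alpha p\,\mathbf u_t)\\
&=c\,\mathbf m_{t-1}^2-\theta\,\mathbf u_t\mathbf m_{t-1}-\tfrac{\alpha p}2(\mathbf u_t^2-\boldsymbol\sigma_t^2).
\end{aligned}\tag{7}
$$

The vector $\mathbf a_{t-1}$ is known before iteration $t$. Its inner products with the first two terms of the last line are exactly the last two terms of $\Phi_t$. Therefore (6) gives

$$\mathbb E_t\Phi_{t+1}\le\Phi_t-\tfrac{\alpha p}2\langle\mathbf a_{t-1},\mathbf u_t^2-\boldsymbol\sigma_t^2\rangle+\rho\,\mathbb E_tK_t .$$

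Taking expectations and applying Lemma 2(a) and (c), we get

$$\frac{\alpha p\eta}{2H}\,\mathbb E\|\mathbf u_t\|^2\le\mathbb E\Phi_t-\mathbb E\Phi_{t+1}+\frac{p\eta}{\sqrt\epsilon}\left(\frac{\alpha\sigma^2}{2b}+dG^2\rho\right). \tag{8}$$

Summing over $t\le T$ and using $\Phi_1\le F(\mathbf x_1)$ and $\Phi_{T+1}\ge0$ proves (4). ∎

**The constant.** The explicit bound [1, (20)] also depends on $d$, $G$ and $\epsilon$. Dependence on $\beta_1$ is unavoidable, since for fixed $T$ all iterates tend to $\mathbf x_1$ as $\beta_1\to1$. Independence of $\beta_2$ is what gives (2) its content: for $\beta_2<1$, condition (1) alone yields $\|\nabla f\|^2\le dG^2\le d\sigma^2/(16(1-\beta_2))$.

**Batch size and complexity.** If $1-\beta_2\le\alpha\epsilon/(3G^2)$, then $\rho=0$ and (4) is $O(1/T+1/b)$. An iterate chosen uniformly at random is then $\delta$-accurate once

$$T\ge\frac{4HF(\mathbf x_1)}{\alpha p\eta\delta}\qquad\text{and}\qquad b\ge\frac{2H\sigma^2}{\sqrt\epsilon\,\delta}.$$

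The SFO complexity is thus $bT=O(1/\delta^2)$.

We do not derive these two consequences from (1) alone. Their derivation in [1] also uses a further condition, namely $1-\beta_2\le\epsilon^2/(16G^2)$ in [1, (16)], which does not follow from (1). That condition implies ours whenever $\epsilon\le16\alpha/3$, as is the case for the values $\beta_1=0.9$ and $\epsilon=10^{-3}$ used in [1].

## 6. Other Update Rules

In (3), an unselected coordinate receives a zero gradient. The text of [1] admits two other readings, which agree with (3) on the selected coordinates.

- **Frozen rule.** Unselected coordinates of $\mathbf m$, $\mathbf v$ and $\mathbf x$ all stay unchanged. This matches the factor $p$ in [1, (10)].
- **Stale rule.** Unselected coordinates of $\mathbf m$ and $\mathbf v$ stay unchanged, but all of $\mathbf x$ moves by $-\mathbf a_t\mathbf m_t$. This is the literal reading of the pseudocode in [1].

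The following result, proved in Appendix C, is not needed for Theorem 1.

**Theorem 2.** *Let Assumptions 1–3 hold.*

*(a) The frozen rule satisfies (4) if $\eta\le\sqrt\epsilon/(2L)$. Hence it satisfies (2) under (1).*

*(b) The stale rule satisfies (4) if $\eta\le p\sqrt\epsilon/(4L)$.*

*(c) For the stale rule, (1) does not imply (2), even with a constant depending on all of $d,G,L,\epsilon,\beta_1,p,\eta$.*

## 7. Conclusion and Future Work

The convergence bound for RAda follows from one potential. Its cross term has coefficient $\beta_1(1-p)$, which matches the term that the random mask leaves in (7). As a result, the learning rate need not shrink with $1-\beta_1$ or with $p$. We leave open whether the term containing $\rho$ in (4) can be removed for every $\beta_2$.

## Appendix

### A. Proof of Lemma 1

Since $\nabla f$ is $L$-Lipschitz,

$$F(\mathbf x-\mathbf s)-F(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf s\rangle=\int_0^1\langle\nabla f(\mathbf x)-\nabla f(\mathbf x-\tau\mathbf s),\mathbf s\rangle\,d\tau\le\frac L2\|\mathbf s\|^2. \qquad ∎$$

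### B. Proof of Lemma 2

We omit the index $i$. By convexity, $m_t^2\le\beta_1m_{t-1}^2+\alpha q_tG^2$. Induction gives $m_t^2\le G^2$ and (c).

Each update changes $v$ by at most $(1-\beta_2)m_t^2\le m_t^2$. It lowers $v$ only if $v_{t-1}\ge m_t^2$, and raises $v$ only if $v_{t-1}\le m_t^2$. Hence $0\le v_t\le2G^2$, which completes (a). Finally,

$$|a_t-a_{t-1}|=\frac{a_t\,|v_t-v_{t-1}|}{\sqrt{v_{t-1}+\epsilon}\,\big(\sqrt{v_t+\epsilon}+\sqrt{v_{t-1}+\epsilon}\big)}\le\frac{1-\beta_2}{2\epsilon}\,a_tm_t^2. \qquad ∎$$

### C. Proof of Theorem 2

Lemma 2(a) and (b) hold for both rules, because an unselected coordinate keeps its values of $m$ and $v$. Put

$$\mathbf z_t=(c+\tfrac14)\mathbf m_t^2-\mathbf u_t\mathbf m_t,\qquad r_{t,i}=-\frac\alpha2a_{t-1,i}(u_{t,i}^2-\sigma_{t,i}^2)+\frac{\rho\eta G^2}{\sqrt\epsilon}.$$

Since $c\le\frac1{2\alpha}-\frac12$, we have $z_{t,i}\le w_{t,i}-m_{t,i}^2/4$. The last step of (6), applied to one coordinate, and (7) with $p=1$ give

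$$\mathbb E_t[a_{t,i}z_{t,i}\mid q_{t,i}=1]\le c\,a_{t-1,i}m_{t-1,i}^2+r_{t,i}. \tag{9}$$

To obtain (8), and hence (4), it suffices to find $\Phi_t\ge0$ with $\Phi_1\le F(\mathbf x_1)$ and

$$\mathbb E_t\Phi_{t+1}\le\Phi_t+p\sum_ir_{t,i}. \tag{10}$$

**(a)** Take $\Phi_t=F(\mathbf x_t)+cK_{t-1}$. By Lemma 1 and $La_{t,i}\le1/2$,

$$\Phi_{t+1}\le F(\mathbf x_t)+\sum_i\big[q_{t,i}\,a_{t,i}z_{t,i}+(1-q_{t,i})\,c\,a_{t-1,i}m_{t-1,i}^2\big],$$

so (9) gives (10).

**(b)** Now $L\|\mathbf s_t\|^2\le pK_t/4$. Take

$$\Phi_t=pF(\mathbf x_t)-(1-p)\langle\mathbf u_t,\mathbf s_{t-1}\rangle+\big(c+\tfrac{1-p}4\big)K_{t-1}.$$

With $\theta=1-p$, the computation in (5) shows that $\Phi_t\ge0$. The computation in the first line of (6) shows that $\Phi_{t+1}\le pF(\mathbf x_t)+\langle\mathbf a_t,\mathbf z_t\rangle$. If $q_{t,i}=0$, then

$$a_{t,i}z_{t,i}=(c+\tfrac14)a_{t-1,i}m_{t-1,i}^2-u_{t,i}s_{t-1,i}.$$

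Weighting this by $1-p$ and (9) by $p$, and summing over $i$, gives (10).

**(c)** Let $d=100$ and $p=1/100$. Let the loss be the noise-free function $\psi$ of the first coordinate, where $\psi(0)=0$ and $\psi'(y)$ is $y$ clipped to $[-\frac12,\frac12]$. Thus $L=1$ and $G=\frac12$. For an integer $k\ge1$, set

$$\beta_1=0,\quad\epsilon=1,\quad\eta=\tfrac14,\quad\sigma=\tfrac12\,24^{-k},\quad\beta_2=1-\tfrac{\sigma^2}4,\quad\mathbf x_1=(\sigma,0,\dots,0).$$

Assumptions 1–3 and condition (1) hold, and $\frac15\le a_{t,1}\le\frac14$ by Lemma 2(a).

Consider the event that, during the first $100k$ iterations, coordinate $1$ is selected exactly at the times $1,101,\dots,100(k-1)+1$. Its probability is $(p(1-p)^{99})^k\ge(100e)^{-k}$.

On this event, each period of $100$ iterations that starts in $[-\frac12,\frac12]$ multiplies the first coordinate by $1-100a$ for some $a\in[\frac15,\frac14]$. This factor has modulus between $19$ and $24$, so by the choice of $\sigma$ all $k$ periods start and end in $[-\frac12,\frac12]$. For $T=100k+1$, it follows that

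$$\mathbb E\|\nabla f(\mathbf x_T)\|^2\ge\Big(\frac{19^2}{100e}\Big)^k\sigma^2\ge1.3^k\sigma^2 .$$

On the other hand, $F(\mathbf x_1)/(p\eta)=200\sigma^2$. If (2) held with a constant $C$, we would have $1.3^k\le C(100k+201)$, which fails for large $k$. ∎

## References

[1] Zhou, Y., Huang, K., Li, J., Cheng, C., Wang, X., Hussain, A., and Liu, X. "Randomized Block-Coordinate Adaptive Algorithms for Nonconvex Optimization Problems," authors' manuscript, https://napier-repository.worktribe.com/OutputFile/3025155.

[2] Kingma, D. P. and Ba, J. "Adam: A Method for Stochastic Optimization," in *International Conference on Learning Representations*, 2015.

[3] Zaheer, M., Reddi, S. J., Sachan, D., Kale, S., and Kumar, S. "Adaptive Methods for Nonconvex Optimization," in *Advances in Neural Information Processing Systems 31*, 2018.

[4] Nesterov, Y. "Efficiency of Coordinate Descent Methods on Huge-Scale Optimization Problems," *SIAM Journal on Optimization*, 22(2): 341–362, 2012.

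[5] Défossez, A., Bottou, L., Bach, F., and Usunier, N. "A Simple Convergence Proof of Adam and Adagrad," arXiv:2003.02395, 2020.

[6] Barakat, A. and Bianchi, P. "Convergence Rates of a Momentum Algorithm with Bounded Adaptive Step Size for Nonconvex Optimization," in *Asian Conference on Machine Learning*, 2020. arXiv:1911.07596.

[7] Guo, Z., Xu, Y., Yin, W., Jin, R., and Yang, T. "A Novel Convergence Analysis for Algorithms of the Adam Family," arXiv:2112.03459, 2021.

[8] Tadipatri, U. K. R. and Vidyasagar, M. "Convergence of the Stochastic Heavy Ball Method With Approximate Gradients and/or Block Updating," arXiv:2303.16241, 2023.

[9] Seraghiti, G. "bAdag: an adaptive block coordinate gradient method for smooth nonconvex functions," *Optimization Online*, 2026.

[10] Gadat, S., Panloup, F., and Saadane, S. "Stochastic Heavy Ball," *Electronic Journal of Statistics*, 12, 2018. arXiv:1609.04228.

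[11] Ghadimi, E., Feyzmahdavian, H. R., and Johansson, M. "Global Convergence of the Heavy-Ball Method for Convex Optimization," in *European Control Conference*, 2015.
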